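# Exactly solvable non-equilibrium Schrödinger bridges: from closed families to closed formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Schrödinger bridge problems can be solved inside a finite-dimensional family of distributions. The standard example is the Gaussian family with a multivariate Ornstein–Uhlenbeck reference. We allow any non-explosive elliptic reference on a manifold, with non-gradient drift and state-dependent noise, whose invariant law satisfies a compact Sobolev embedding. We study smooth families that contain this law, are closed in total variation, and contain the marginals of the bridge between any two of their members. The Schrödinger potentials are assumed to depend smoothly on the endpoints and to have exponential moments, but no form is prescribed for them or for the densities.

We prove that every such family is parametrised by a mean in $\mathbb R^k$ and a scale in a symmetric cone. The reference moves the two separately by affine equations, and every bridge is given by one explicit formula. For additive noise on $\mathbb R^d$, the members are Gaussian up to a fixed factor, and if the family contains all translates of one member then the reference is Ornstein–Uhlenbeck. For state-dependent noise, we construct an exactly solvable family that does not come from an affine process.

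## 1 Introduction

Suppose that a population of diffusing particles is observed at two times, with no record of which particle went where. Given a reference process describing prior knowledge of the dynamics, the Schrödinger bridge is the most likely evolution between the two observations [2]. In biological applications the reference should be allowed to circulate, so its drift should not be restricted to gradients.

Zhang and Stumpf [1] treat such systems with the multivariate Ornstein–Uhlenbeck (mvOU) reference
$$\mathrm dX_t=A(X_t-m)\,\mathrm dt+\sigma\,\mathrm dB_t,$$
where $A$ need not be symmetric. They solve the bridge between Gaussians explicitly, and present linearity as a compromise between physical content and tractability. It is natural to ask whether this compromise is forced. A nonlinear oscillator, or a model with multiplicative noise, might have its own family of distributions in which bridges can be computed exactly.

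We take exact solvability to mean that bridges between members of a finite-dimensional family have all their marginals in that family. We do not assume that the family is exponential, that the potentials have a parametric form, or that the Sinkhorn iterates stay in the family. The reference is an ergodic elliptic diffusion satisfying the compactness assumption (H) below. The family contains its invariant law and satisfies the regularity conditions of Definition 1.

Under these assumptions we make two contributions. First, we find the form of every exactly solvable family: it has a mean parameter and a scale parameter, and the scale lives in the cone of a Euclidean Jordan algebra (Theorem 1). Second, we solve every bridge in such a family explicitly (Theorem 2). For additive noise this gives a converse to the Gaussian theorem of [1] (Corollary 1). The result cannot be reduced to a statement about affine processes, because there are exactly solvable families that lie in no exactly solvable exponential family (Proposition 1).

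## 2 Background and related work

### 2.1 Schrödinger bridges

Let $\mathcal X$ be a connected manifold without boundary, and let $L$ be an elliptic diffusion generator with smooth coefficients. Its carré du champ is
$$\Gamma(u,v)=\tfrac12\big(L(uv)-uLv-vLu\big),\qquad \Gamma(u)=\Gamma(u,u).$$
We write $\rho[w]=\int w\,\mathrm d\rho$, and assume throughout:

**(H)** The diffusion does not explode and has an invariant probability $\mu$. The set of smooth $u$ with $\mu[u^2+\Gamma(u)]\le1$ is precompact in $L^2(\mu)$.

This holds for stable mvOU processes with invertible noise. On $\mathbb R^d$ with additive noise, it holds for any non-explosive diffusion whose invariant density is strongly log-concave outside a compact set. It also holds on closed manifolds.

Let $\hat L$ be the $\mu$-adjoint of $L$, and let $P_t,\hat P_t$ be the two semigroups. Put $\Delta=(L+\hat L)/2$. The reference is out of equilibrium when $L\ne\Delta$.

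The bridge from $\rho_0$ to $\rho_T$ is the stationary reference reweighted by $e^{\alpha_0(X_0)+\beta_T(X_T)}$, where the two functions are chosen to give the prescribed endpoint laws [2]. Its *potentials* and marginals are
$$e^{\alpha_t}=\hat P_te^{\alpha_0},\qquad e^{\beta_t}=P_{T-t}e^{\beta_T},\qquad \rho_t=e^{\alpha_t+\beta_t}\mu .$$
Its generator is $L+2\Gamma(\beta_t,\cdot)$, and
$$\dot\alpha=\hat L\alpha+\Gamma(\alpha),\qquad \dot\beta=-L\beta-\Gamma(\beta).\tag{1}$$

### 2.2 Symmetric cones

We use the following facts from [3, 4]. A Jordan algebra is a commutative algebra in which multiplication $M_u$ by $u$ commutes with $M_{u^2}$. A finite-dimensional real Jordan algebra $J$ is *Euclidean* if a sum of squares vanishes only when every term does.

Such an algebra has a unit $e$, is spanned by its idempotents, and is a direct sum of simple ideals $J_i$. The units $e_i$ of these ideals span the centre. The simple algebras are the Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$, the spin factors, and one exceptional algebra.

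We write $\langle u,v\rangle=\operatorname{tr}(u\circ v)$, and $\det_i$ for the determinant of the component in $J_i$. The interior $\Omega$ of the set of squares is a symmetric cone. The Lie algebra $\mathfrak g(\Omega)$ of its linear automorphism group contains every $M_u$ and preserves every $J_i$.

Put $Q(u)=2M_u^2-M_{u^2}$. For symmetric matrices, $Q(u)v=uvu$. Inversion has derivative $-Q(u^{-1})$. For $C\in\mathfrak g(\Omega)$, and whenever the inverses exist,
$$
\begin{gathered}
(e^{tC}u)^{-1}=e^{-tC^*}u^{-1},\qquad (Q(u)v)^{-1}=Q(u^{-1})v^{-1},\\
Q(Q(u)v)=Q(u)Q(v)Q(u),\qquad u^{-1}-(u+v^{-1})^{-1}=(u+Q(u)v)^{-1}.
\end{gathered}\tag{2}
$$
The last formula is Hua's identity.

### 2.3 Related work

Gaussian bridges have been studied through covariance steering [5], entropic transport [6, 7] and Riccati iterations [8]. Explicit dynamic formulae are given in [9] for scalar linear references and in [1] for mvOU references. These works start from a linear–Gaussian model and solve it. Other notions of solvability concern an explicit kernel [10] or an integral formula for the drift [11].

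Affine processes, whose Laplace transforms solve Riccati equations, have been characterised on several prescribed state spaces [12, 13, 14]. Jordan algebras appear in Casalis's characterisation of Wishart families [15]. They also appear in the work of Mendes and Radeschi [16], who multiply quadratic polynomials by pairing their gradients. In all these settings a linear space of functions is given from the start. Here no such space is given, and the space that we construct need not be closed under $\Gamma$.

Our proof uses Otto's Riemannian structure [17] and the Newton equation for bridges [18]. It also uses the fact that reversing the sign of the Fisher information in this equation gives Schrödinger's wave equation [19].

## 3 Exactly solvable bridges for non-equilibrium systems

### 3.1 Closed families

Write $R_\rho=\log(\mathrm d\rho/\mathrm d\mu)$.

**Definition 1.** A family $\mathcal F$ of probability measures containing $\mu$ is *exactly solvable* if the following hold.

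- **(F)** $\mathcal F$ is closed in total variation, and in that topology is a smooth manifold of finite dimension $n$. The function $R_\rho(x)$ is jointly smooth, and its $n$ partial derivatives in $\rho$ are linearly independent functions of $x$.
- **(B)** For all $\rho_0,\rho_T\in\mathcal F$ and $T>0$, the bridge exists and $\rho_t\in\mathcal F$ for $0\le t\le T$.
- **(R)** For each $T$, the potentials can be chosen smooth in $(\rho_0,\rho_T,t,x)$. For $(\rho_0,\rho_T)$ in any compact set, one function $h(x)$ bounds $|w|+\Gamma(w)^{1/2}$ whenever $w$ is $\alpha_t$, $\beta_t$, or a first derivative of either in $(\rho_0,\rho_T)$. Each $\rho\in\mathcal F$ satisfies $\rho[e^{\varepsilon h}]<\infty$ for some $\varepsilon>0$.

Condition (B) is the substantive one. Condition (R) permits differentiation under the integral sign. For Gaussians one may take $h$ proportional to $1+|x|^2$.

### 3.2 The normal form

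**Theorem 1 (Mean and scale).** *Assume (H), and let $\mathcal F$ be exactly solvable. Then there exist:*

- *an integer $k\ge0$ and a positive definite $k\times k$ matrix $\Lambda$;*
- *a Euclidean Jordan algebra $J$, possibly zero, a point $s_*\in\Omega$, and $\delta=\sum_i\delta_ie_i$ with all $\delta_i>0$;*
- *smooth maps $z:\mathcal X\to\mathbb R^k$ and $\Theta^m:\mathcal X\to\overline\Omega$, the latter depending polynomially on $m\in\mathbb R^k$;*

*such that the following hold.*

*(i) The map $(m,s)\mapsto\rho_{m,s}$ is a diffeomorphism from $\mathbb R^k\times\Omega$ onto $\mathcal F$, where*
$$\frac{\mathrm d\rho_{m,s}}{\mathrm d\mu}=\prod_i\Big(\frac{\det_i s_*}{\det_i s}\Big)^{\delta_i}\exp\Big(\langle\Lambda m,z\rangle-\tfrac12\langle\Lambda m,m\rangle+\big\langle\delta\circ(s_*^{-1}-s^{-1}),\Theta^m\big\rangle\Big).\tag{3}$$

*(ii) We have $\rho_{m,s}[z]=m$ and $\rho_{m,s}[\Theta^m]=s$. For $v\in\mathbb R^k$ and $u\in J$, at every point of $\mathcal X$,*
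$$\Gamma(\langle v,z\rangle)=|v|^2,\qquad \Gamma(\langle u,\Theta^m\rangle)=\langle u^2,\Theta^m\rangle.\tag{4}$$

*(iii) The reference evolution preserves $\mathcal F$ and acts on it by*
$$\dot m=Am,\qquad \dot s=Cs+\delta,$$
*for a stable matrix $A$ and some $C\in\mathfrak g(\Omega)$. Moreover $Lz=Az$, so $z(X_t)$ is an mvOU process.*

Thus all the non-equilibrium behaviour visible in $\mathcal F$ is carried by the linear maps $A$ and $C$. By (3), $\Theta^m$ has a Wishart law under $\rho_{m,s}$.

### 3.3 The bridge in closed form

Put $\tau=\delta^{-1}\circ s$, and define
$$\Sigma_t=\int_0^te^{rA}e^{rA^\top}\mathrm dr,\qquad \sigma_t=\int_0^te^{rC}e\,\mathrm dr\in\Omega .$$

**Theorem 2 (Solution of the bridge).** *In the setting of Theorem 1, consider the bridge from $\rho_{m_0,s_0}$ to $\rho_{m_T,s_T}$. Let $\bar\tau=e^{TC}\tau_0$, and set*
$$U_T=Q(\bar\tau^{-1/2})\Big[\Big(Q(\bar\tau^{1/2})Q(\sigma_T^{-1})\tau_T+\tfrac14e\Big)^{1/2}-\tfrac12e\Big],$$
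$$U_t=\sigma_t^{-1}+e^{(T-t)C^*}(U_T-\sigma_T^{-1}),\qquad v_t=\tfrac12e^{(T-t)A^\top}\Sigma_T^{-1}(m_T-e^{TA}m_0).$$
*For $0<t\le T$, the marginal of the bridge is $\rho_{m_t,s_t}$, where*
$$m_t=e^{tA}m_0+2\Sigma_tv_t,\qquad \tau_t=Q(\sigma_t)\big(U_t+Q(U_t)e^{tC}\tau_0\big).$$
*Up to an additive constant, its potential is*
$$\beta_t=\langle v_t,z\rangle+\langle u_t,\Theta^{m_t}\rangle,\qquad u_t=\sigma_t^{-1}-Q(\sigma_t^{-1})U_t^{-1}.$$

The proofs are in the Appendix. Linearising bridges around the reference evolution confines all potentials to one finite-dimensional space. Their expectations turn out to be finite sums of exponentials in time along bridges of the symmetrised reference. Passing to imaginary time and using conservation of energy, we show that these expectations are quadratic along the geodesics of $\mathcal F$. This yields the Jordan identity, for functions on $\mathcal F$ rather than on $\mathcal X$.

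## 4 Results

**Gaussian and Wishart marginals.** For a stable mvOU reference $\mathrm dX=AX\,\mathrm dt+\sqrt2\,\mathrm dB$ and the Gaussian family, $J$ consists of the symmetric matrices and
$$z=x,\qquad \Theta^m=\tfrac14(x-m)(x-m)^\top,\qquad \delta=\tfrac12e,\qquad Cs=As+sA^\top .$$
Theorem 2 then gives the Gaussian bridge of [1, Theorem 3]. The other classical instance of (3) and (4) has $\mathcal X=\Omega$, $k=0$ and $\Theta(x)=x$. It corresponds to Wishart laws and the Wishart processes of [14].

**Closed manifolds.** If $\mathcal X$ is compact, then $\mathcal F=\{\mu\}$. Indeed, each $\langle v,z\rangle$ has a critical point, so (4) gives $k=0$. Evaluating (4) with $u=e$ at a maximum of $\langle e,\Theta\rangle$ gives $\Theta=0$, and hence $J=0$.

**Additive noise.** Any constant invertible noise matrix can be normalised by a linear change of coordinates.

**Corollary 1.** *Let $\mathrm dX=b(X)\,\mathrm dt+\sqrt2\,\mathrm dB$ on $\mathbb R^d$ satisfy (H), with $b$ smooth, and let $\mathcal F$ be exactly solvable. There are a subspace $K$ and a law $\nu$ on $K^\perp$ such that every member of $\mathcal F$ is the product of a Gaussian on $K$ with $\nu$.*

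*If $\mathcal F$ contains all translates along $K$ of one member, then the $K$-component of $X$ is an mvOU process. In particular, if $\mathcal F$ contains all translates in $\mathbb R^d$ of one member, then all members are Gaussian and $b$ is affine.*

Some hypothesis is needed for the conclusion about $b$. Centred isotropic Gaussians in the plane do not detect a rotation whose angular speed depends on the radius.

**Beyond affine processes.** An affine diffusion has a finite-dimensional space of coordinate functions that is closed under $L$ and $\Gamma$. Exact solvability does not require such a space.

**Proposition 1.** *There are a reference on $\mathbb R^7$ satisfying (H) and a four-dimensional exactly solvable family with the following property. No finite-dimensional space of smooth functions containing the functions $R_\rho$ is closed under both $L$ and $\Gamma$. In particular, the family lies in no exactly solvable full exponential family.*

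## 5 Discussion

Under (H) and Definition 1, closure of a finite-dimensional family under bridging already determines the formula for its bridges. Nonlinear forces can be present in the reference, but they act on the parameters only through affine equations. For additive noise and families that can be translated freely, the linearity adopted in [1] is necessary.

**Limitations.** Assumption (H) excludes Brownian and neutrally stable references. We do not treat degenerate noise or time-dependent coefficients. We assume (R) rather than deriving it from (B). Finally, we describe the families and their bridges, but do not list all references that admit a given family. The construction in Proposition 1 shows that these can depend on arbitrary functions.

## A Theoretical results

| Quantity | Description | Introduced in |
|---|---|---|
| $\Delta_\rho=\Delta+\Gamma(R_\rho,\cdot)$ | Symmetric generator for $\rho$ | A.1 |
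| $V_\rho,\ E,\ W$ | Potentials at $\rho$, potentials at $\mu$, and the span of all potentials | A.2 |
| $G,\ \mathrm{Ent},\ I$ | Cometric, entropy and Fisher information on $\mathcal F$ | A.3 |
| $\mathsf X,\ \mathsf K$ | Symmetrised bridge flow and geodesic flow | A.3 |
| $y_i=\rho[w_i]$ | Moment coordinates on $\mathcal F$ | A.3 |
| $\mathcal P_1,\ \mathcal P_2$ | Polynomials on $\mathcal F$ of linear and quadratic growth | A.5 |

Potentials are taken modulo constants unless a normalisation is stated. All hypotheses are unchanged when $L$ is replaced by $\hat L$. We refer to this symmetry as time reversal.

### A.1 Some calculations on the reference process

Put $\Delta_\rho=\Delta+\Gamma(R_\rho,\cdot)$. Call a smooth function $w$ *tame* for $\rho$ if $w$ and $\Gamma(w)$ have all moments under $\rho$.

**Lemma 1.** *The diffusion generated by $\Delta$ is conservative and ergodic, and $P_1$ is compact on $L^2(\mu)$. Suppose that $\rho=e^R\mu$ is a probability with $R$ smooth and $\rho[\Gamma(R)]<\infty$. If $w,w'$ are tame and $w'\Delta_\rho w$ is integrable, then*
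$$\rho[w'\Delta_\rho w]=-\rho[\Gamma(w,w')].\tag{5}$$

*Proof.* Exhaust $\mathcal X$ by smooth relatively compact domains. On the $j$th domain solve $(1-L)\chi_j=1$ with zero boundary values, and extend by zero. If $\mathcal X$ is compact, take $\chi_j=1$. Non-explosion gives $\chi_j\uparrow1$, and
$$\mu[\Gamma(\chi_j)]=\mu[\chi_j(1-\chi_j)]\to0 .$$
Thus $\Delta$ is recurrent, hence conservative and ergodic.

Let $\eta$ be a bump function equal to one near zero. The cutoffs $\chi_j\eta(R/l)$ tend to one and their $\rho$-energy tends to zero, provided $l\to\infty$ and $j$ grows sufficiently fast. Integrating by parts against them proves (5).

For each $\varepsilon>0$, (H) gives a finite-rank projection $\Pi$ such that
$$\|w\|^2\le\|\Pi w\|^2+\varepsilon\,\mu[w^2+\Gamma(w)].$$
Apply this to $w=P_tu_j$, where $u_j$ tends weakly to zero, and integrate over $0\le t\le1$. The energy inequality $\int_0^1\mu[\Gamma(P_tu)]\,\mathrm dt\le\frac12\|u\|^2$, together with $\|P_1u\|\le\|P_tu\|$, shows that $P_1u_j\to0$. ∎

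**Lemma 2.** *Bridges are unique. If $\rho\in\mathcal F$, then the laws $\rho P_t$ and $\rho\hat P_t$ belong to $\mathcal F$ for all $t\ge0$.*

*Proof.* Suppose that the couplings $\pi$ and $e^{u(x)+v(x')}\pi$ have the same first marginal, and second marginals at total variation distance $\varepsilon$. Then
$$0\le\int(\tanh u+\tanh v)(e^{u+v}-1)\,\mathrm d\pi\le2\varepsilon,\tag{6}$$
and the integrand is nonnegative. The case $\varepsilon=0$ gives uniqueness.

Now let $\pi$ be the law of $(X_0,X_T)$ for the reference started from $\rho$. Let $e^{u+v}\pi$ be the endpoint law of the bridge from $\rho$ to $\mu$, normalised so that $u$ has median zero. As $T\to\infty$, ergodicity gives $\pi\to\rho\otimes\mu$ in total variation.

By (6), $\tanh u+\tanh v\to0$ in $\rho\otimes\mu$-probability. The two terms are independent and the first has median zero, so $u,v\to0$ in probability. Scheffé's argument gives $\int|e^{u+v}-1|\,\mathrm d\pi\to0$.

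The same density relates the two path measures. Hence the time-$t$ marginal of the bridge tends to $\rho P_t$, which lies in $\mathcal F$ by closedness. Time reversal gives the other assertion. ∎

### A.2 The potentials span a finite-dimensional space

Let $T_\rho$ be the span of the derivatives of $R_\rho$ in $\rho$. We identify it with the tangent space of $\mathcal F$. Define
$$V_\rho=\{S\text{ tame for }\rho:\ \Delta_\rho S\in T_\rho\}/\mathbb R .$$
By (5), $\Delta_\rho$ is injective on $V_\rho$, so $\dim V_\rho\le n$. Put $E=V_\mu$, and let $W$ be the span of the constants and all the $V_\rho$.

**Proposition 2.** *The spaces $V_\rho$ have dimension $n$ and depend smoothly on $\rho$. Moreover:*

*(a) Along every bridge, $\alpha_t,\beta_t\in V_{\rho_t}$. In particular, $R_\rho\in V_\rho$.*

*(b) $W$ is finite-dimensional, and its elements and their gradients are bounded by a function $h$ as in (R). Both $W$ and $E$ are invariant under $L$ and $\hat L$.*

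*(c) The potentials $\beta_0$ of bridges starting at $\rho$ fill a neighbourhood of zero in $V_\rho$.*

*Proof.* **Step 1: potentials lie in $V_\rho$.** By (1), along a bridge,
$$\dot R=\hat LR+\Gamma(R)-2\Delta_\rho\beta.\tag{7}$$
The left side lies in $T_\rho$. By Lemma 2, the reference evolution is itself a bridge in $\mathcal F$, with $\beta=0$. Hence $\hat LR+\Gamma(R)\in T_\rho$, and (7) gives $\beta\in V_\rho$ for every bridge. Time reversal gives $\alpha\in V_\rho$. This proves (a).

**Step 2: linearisation.** Fix the initial law $\rho$ and vary the terminal law around $\rho P_T$. Denote first variations by primes.

The relation $\Delta_{\rho_T}\beta_T\in T_{\rho_T}$ can be differentiated, and the unperturbed $\beta$ is zero. This gives $\beta_T'\in V_{\rho P_T}$. Also $\beta_0'\in V_\rho$. Differentiating the two marginal constraints, as (R) permits, gives
$$\beta_0'=-\alpha_0'=P_T\beta_T',\qquad R_T'=\beta_T'+\mathbb E[\alpha_0'(X_0)\mid X_T].$$
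If $\beta_T'$ is constant, then $R_T'=0$. Thus $R_T'\mapsto\beta_T'$ is injective, and
$$\dim V_{\rho P_T}=n,\qquad P_TV_{\rho P_T}\subset V_\rho.\tag{8}$$

**Step 3: a spectral bound.** For $\rho=\mu$, (8) says that $P_T$ preserves $E$. A strongly continuous semigroup on a finite-dimensional space is invertible.

Take $T=1$ and a smooth frame of terminal variations. By (R), the corresponding $\beta_0'$ and $\beta_1'$ depend continuously on $\rho$ in $L^2(\mu)/\mathbb R$. Both form bases of $E$ when $\rho=\mu$. Consequently, for $\rho$ in a small total variation ball around $\mu$, the map $P_1:V_{\rho P_1}\to V_\rho$ is bijective, and its inverse has norm at most a fixed $\kappa$.

The reference evolution preserves this ball. Every $S\in V_\rho$ can therefore be written as
$$S=P_jS_j,\qquad \|S_j\|\le\kappa^j\|S\|,\qquad j=1,2,\dots$$
Let $W_0$ be the Riesz subspace of the compact operator $P_1$ for the eigenvalues of modulus at least $1/(2\kappa)$. It is finite-dimensional. On the complementary Riesz subspace the spectral radius is less than $1/(2\kappa)$. Letting $j\to\infty$ gives $S\in W_0$.

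**Step 4: the whole family.** Each $P_t$ is invertible on $W_0$, and every $\rho P_T$ eventually enters the ball. Thus (8) gives
$$V_\rho=P_TV_{\rho P_T}\subset W_0$$
for all $\rho$, first for large $T$ and then for all $T$. This proves smooth dependence on $\rho$ and invariance of $W$ under $P_T$, hence under $L$. Time reversal gives invariance under $\hat L$.

Finitely many of the $\beta_0'$ span $W/\mathbb R$, which gives the bound in (b). Finally, $R_T'\mapsto\beta_0'$ is an isomorphism onto $V_\rho$, so (c) follows from the inverse function theorem. ∎

By (5), $-\Delta$ is positive definite on the mean-zero functions in $W$. Choose an orthonormal eigenbasis $w_l$ of these functions, with
$$\Delta w_l=-\lambda_lw_l,\qquad \lambda_l>0,$$
such that $w_1,\dots,w_n$ span $E$. These first $n$ functions also span $T_\mu=\Delta E$.

### A.3 The geometry of the family

Identify $S\in V_\rho$ with the covector $\rho'\mapsto\int S\,\mathrm d\rho'$ on $\mathcal F$. By (5), this is an isomorphism onto the cotangent space, and
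$$G_\rho(S,S')=\rho[\Gamma(S,S')]$$
is a Riemannian cometric. Gradients on $\mathcal F$ refer to $G$.

For a function $\varphi$ on $\mathcal F$, let $S^\varphi\in V_\rho$ represent $\mathrm d\varphi$. For $w\in W$, the element $S^{\rho[w]}$ is the orthogonal projection of $w$ onto $V_\rho$ for the form $\rho[\Gamma(\cdot,\cdot)]$. Define
$$\mathrm{Ent}(\rho)=\rho[R_\rho],\qquad I(\rho)=\rho[\Gamma(R_\rho)].$$
Then $S^{\mathrm{Ent}}=R_\rho$ and $I=|\nabla\mathrm{Ent}|^2$.

**The bridge equations.** Let
$$\mathcal N=\{(\alpha,\beta):\alpha+\beta=R_\rho,\ \beta\in V_\rho,\ \rho\in\mathcal F\}\cong T^*\mathcal F .$$
By Proposition 2(c), the vector field (1) is tangent to $\mathcal N$ for small $\beta$. Tangency is a polynomial condition on each fibre, so it holds everywhere. In particular,
$$\Gamma(S,S')\in W\qquad(S,S'\in V_\rho).\tag{9}$$

Along this field, $\frac{\mathrm d}{\mathrm dt}\rho[w]=\rho[Lw+2\Gamma(\beta,w)]$ for $w\in W$. Hence every variation tangent to $\mathcal N$ satisfies
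$$\int\beta'\,\mathrm d\dot\rho-\int\dot\beta\,\mathrm d\rho'=H',\qquad H=\rho[L\beta+\Gamma(\beta)].$$
Thus (1) is the Hamiltonian flow of
$$H(\rho,p)=p\cdot B(\rho)+G_\rho(p,p),\tag{10}$$
where $B$ is the vector field of the reference evolution on $\mathcal F$.

Since $R_\rho\in V_\rho$, exchanging $\alpha$ and $\beta$ preserves $\mathcal N$. Take half the difference between (1) and its image under this exchange. We find that
$$\mathsf X:\qquad \dot\alpha=\Delta\alpha+\Gamma(\alpha),\qquad \dot\beta=-\Delta\beta-\Gamma(\beta)$$
is also tangent to $\mathcal N$. In the momentum $p=(\beta-\alpha)/2$, its Hamiltonian is $G(p,p)-I/4$.

The part of $\mathsf X$ of highest degree in $p$ is the geodesic field $\mathsf K$, with Hamiltonian $G(p,p)$. If $S\in V_\rho$ represents $p$, then
$$\mathsf KS=-\Gamma(S)\quad\text{modulo constants}.\tag{11}$$

**Lemma 3.** *The moments $y_i=\rho[w_i]$, $i\le n$, identify $\mathcal F$ with a connected open set $\mathcal D\subset\mathbb R^n$. In these coordinates,*
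$$\nabla\mathrm{Ent}=\mathsf E:=\sum_i\lambda_iy_i\partial_{y_i}.$$
*Give $y_i$ weight $\lambda_i$. Each $\rho[w_l]$ is a homogeneous polynomial of weight $\lambda_l$. The space $V_\rho$ has a basis*
$$S_i=w_i+\sum_{l>n,\ \lambda_l<\lambda_i}\kappa_{il}(y)w_l,\tag{12}$$
*where $\kappa_{il}$ is a homogeneous polynomial of weight $\lambda_i-\lambda_l$. For polynomials $\varphi,\psi$, both $S^\varphi$ and $G(\mathrm d\varphi,\mathrm d\psi)$ are polynomial in $y$.*

*Proof.* Along an integral curve of $-\nabla\mathrm{Ent}$, the density with respect to $\mu$ is a positive solution of $\dot f=\Delta f$ with mass one. It dominates the minimal solution, which also has mass one, and so equals it. By closedness of $\mathcal F$, the curve exists for all positive times and tends to $\mu$.

Along this curve, $\rho[w_l]$ is multiplied by $e^{-\lambda_lt}$. The map $y$ is a chart near $\mu$, because $w_1,\dots,w_n$ span $T_\mu$. Following the flow shows that it is a chart on all of $\mathcal F$.

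A smooth function satisfying $\mathsf E\varphi=\omega\varphi$ near zero is a homogeneous polynomial. To see this, subtract a Taylor polynomial of high order; the remainder decays faster than $e^{-\omega t}$ along the flow and must vanish. This applies to $\rho[w_l]$.

Linearising $\mathsf X$ along $\beta=0$ shows that the flow transports $V_\rho$ by $e^{-t\Delta}$, acting on $W$. Near $\mu$, write $V_\rho$ as a graph over $E$. Its coefficients satisfy $\mathsf E\kappa_{il}=(\lambda_i-\lambda_l)\kappa_{il}$ and vanish at zero. This proves (12) near $\mu$, and the flow extends it to $\mathcal F$.

The covector represented by $S_i$ is $\mathrm dy_i+\sum_l\kappa_{il}\,\mathrm d(\rho[w_l])$. The sum involves only coordinates of weight less than $\lambda_i$. This change of basis is unitriangular and has a polynomial inverse, so $S^\varphi$ is polynomial. The assertion about $G$ now follows from (9). ∎

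In particular, $\mathrm d\,\mathrm{Ent}$ and $I$ are rational in $y$, and $\mathsf X$ is real analytic.

**Lemma 4.** *The function $I$ is proper on $\mathcal F$, and $|\rho[w]|\lesssim1+I(\rho)$ for every $w\in W$.*

*Proof.* A bound on $I$ bounds the energy of $(\mathrm d\rho/\mathrm d\mu)^{1/2}$. Properness follows from (H) and closedness of $\mathcal F$.

Choose a basis of $W/\mathbb R$ whose elements each lie in some $V_\rho$. Let $w_*$ be one plus the sum of their carrés du champ. By (9), $w_*\in W$, and $\Gamma(w)\lesssim w_*$ for every $w\in W$. By (5),
$$\lambda_l|\rho[w_l]|=|\rho[\Gamma(R_\rho,w_l)]|\lesssim\big(\rho[w_*]\,I\big)^{1/2}.$$
Expanding $w_*$ in the eigenbasis gives $\rho[w_*]\lesssim1+I$, and the claim follows. ∎

### A.4 Moments have finitely many frequencies

**Proposition 3.** *For every polynomial $\varphi(y)$, there is a nonzero polynomial $\Pi$ with simple real roots such that $\Pi(\mathsf X)\varphi=0$ on $\mathcal N$.*

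*Proof.* For small $\alpha\in W/\mathbb R$, put
$$f_\alpha=e^\alpha/\mu[e^\alpha],\qquad \xi_l(\alpha)=\mu[w_lf_\alpha].$$
The exponential moments in Proposition 2(b) make $\xi$ an analytic chart of $W/\mathbb R$ near zero. Define an analytic function $\Xi$ by
$$\Xi(\xi(\alpha),\xi(\beta))=\log\mu[f_\alpha f_\beta].$$

**Weights.** On $\mathcal N$, write $\xi=\xi(\alpha)$ and $\xi'=\xi(\beta)$. Along $\mathsf X$ we have $\dot f_\alpha=\Delta f_\alpha$ and $\dot f_\beta=-\Delta f_\beta$. Therefore
$$\mathsf X\xi_l=-\lambda_l\xi_l,\qquad \mathsf X\xi_l'=\lambda_l\xi_l'.$$
The tangent space of $\mathcal N$ at the origin is $E\times E$. Thus $(\xi_i,\xi_i')_{i\le n}$ are local coordinates, in which $\mathsf X$ is linear and diagonal.

Say that a formal Taylor series has *frequency* $\omega$ if $\mathsf X$ multiplies it by $-\omega$. Every series decomposes into such components. For every $l$, including $l>n$, the series $\xi_l$ and $\xi_l'$ have frequencies $\lambda_l$ and $-\lambda_l$.

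Let $\mathbb S$ be the set of nonnegative integer combinations of the $\lambda_l$. It has finitely many elements in every bounded interval. Let $\mathfrak B$ be the ring of series whose frequencies lie in finitely many translates of $\mathbb S$. Every power series in $\xi$ alone belongs to $\mathfrak B$.

**An identity on two copies of $\mathcal N$.** Take $\alpha$ from one copy of $\mathcal N$ and $\beta$ from a second, and let $\mathsf X$ act on both. By symmetry of $\Delta$, the quantity $\mu[f_\alpha f_\beta]$ is conserved.

Let $\Xi_0$ be the part of the Taylor series of $\Xi$ of total frequency zero, with the frequencies just assigned to its arguments. Conservation gives
$$\Xi(\xi,\xi')=\Xi_0(\xi,\xi')$$
as Taylor series on $\mathcal N\times\mathcal N$.

For a smooth section $S$ of $V_\rho$, the vector $(S,-S)$ is tangent to $\mathcal N$. Differentiate the last identity in this direction on the first copy, and then restrict to the diagonal. This gives
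$$\rho[S]=\mu[Sf_\alpha]+\sum_l\partial_{\xi_l}\Xi_0(\xi,\xi')\,\operatorname{Cov}_{f_\alpha\mu}(S,w_l).\tag{13}$$
Here $\partial_{\xi_l}\Xi_0$ has the single frequency $-\lambda_l$. For fixed $w_j$, the functions $\mu[w_jf_\alpha]$ and $\operatorname{Cov}_{f_\alpha\mu}(w_j,w_l)$ are power series in $\xi$ alone. Thus, if $S=\sum_jc_jw_j$, the right side of (13) is $\sum_jc_j\Phi_j$, for fixed series $\Phi_j\in\mathfrak B$.

**Induction.** Applying this to (12) gives
$$y_i=\Phi_i+\sum_{l>n,\ \lambda_l<\lambda_i}\kappa_{il}(y)\big(\Phi_l-\rho[w_l]\big).$$
By Lemma 3, the polynomials on the right involve only $y_j$ with $\lambda_j<\lambda_i$. Induction on $\lambda_i$ gives $y_i\in\mathfrak B$.

Exchanging $\alpha$ and $\beta$ fixes $y_i$ and negates all frequencies. The frequencies of $y_i$ are therefore bounded above as well as below, so there are finitely many. The same holds for every polynomial $\varphi(y)$.

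Choose $\Pi$ to annihilate these frequencies. The analytic function $\Pi(\mathsf X)\varphi$ has zero Taylor series at the origin, and so vanishes on the connected manifold $\mathcal N$. ∎

### A.5 The Jordan algebra

Let $\mathsf X_+$ be the Hamiltonian field of
$$H_+=G(p,p)+I/4 .$$
Its flow is complete, because $H_+$ is proper by Lemma 4. The function $\mathsf X^j\varphi$ is polynomial in $p$, and Hamilton's equations give
$$(\mathsf X^j\varphi)(\rho,\mathrm ip)=\mathrm i^j(\mathsf X_+^j\varphi)(\rho,p).$$
Proposition 3 therefore implies $\Pi(\mathrm i\mathsf X_+)\varphi=0$.

Along every orbit of $\mathsf X_+$, then, $\varphi$ is a trigonometric polynomial with frequencies in a fixed finite set. Equivalence of norms on this finite-dimensional space gives
$$|\mathsf X_+^j\varphi|\lesssim\sup_{\text{orbit}}|\varphi|,\qquad |\mathsf X_+^2\varphi|\lesssim\sup_{\text{orbit}}|\mathsf X_+\varphi|.\tag{14}$$
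The constants do not depend on the orbit. The part of $\mathsf X_+^j\varphi$ of degree $j$ in $p$ is $\mathsf K^j\varphi$.

Define
$$\mathcal P_2=\{\varphi\in\mathbb R[y]:|\varphi|\lesssim1+I\},\qquad \mathcal P_1=\{\varphi\in\mathbb R[y]:|\nabla\varphi|\lesssim1\},$$
and put $\varphi\circ\psi=G(\mathrm d\varphi,\mathrm d\psi)$. By Lemma 4, $\rho[w]\in\mathcal P_2$ for every $w\in W$.

**Lemma 5.** *The space $\mathcal P_2$ is a finite-dimensional Jordan algebra, invariant under $\mathsf E$, whose elements are quadratic along geodesics. The space $\mathcal P_1$ consists of the polynomials with zero Hessian. It contains every polynomial with $\varphi^2\lesssim1+I$.*

*Proof.* Let $\varphi\in\mathcal P_2$. Conservation of $H_+$ and (14) give
$$|\mathsf X_+^j\varphi|\lesssim1+I+G(p,p).$$
Taking $j=3$ and letting $p\to\infty$ gives $\mathsf K^3\varphi=0$. Thus $\varphi$ is quadratic along geodesics and is determined by its two-jet at one point. In particular, $\mathcal P_2$ is finite-dimensional.

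Taking $j=1$ and optimising over $p$ gives $|\nabla\varphi|^2\lesssim1+I$. Hence $\mathcal P_2$ is closed under $\circ$ and under $\mathsf E=G(\mathrm d\,\mathrm{Ent},\mathrm d\,\cdot)$.

If $\varphi^2\lesssim1+I$, or if $|\nabla\varphi|\lesssim1$, then (14) gives $|\mathsf X_+^2\varphi|\lesssim(1+H_+)^{1/2}$. Therefore $\mathsf K^2\varphi=0$. Conversely, a function with zero Hessian has a gradient of constant length. This proves the statements about $\mathcal P_1$.

It remains to prove the Jordan identity. Fix $a,\varphi\in\mathcal P_2$, and consider a geodesic with initial velocity $\nabla a$. It is a characteristic of the local solution of
$$\dot a_t=-\tfrac12a_t\circ a_t,\qquad a_0=a .$$
Differentiation along it acts as $\partial_t+M_{a_t}$. Write $a^3=a\circ a^2$. Differentiating $\varphi$ three times at $t=0$ gives
$$M_{a^3}-2M_aM_{a^2}-M_{a^2}M_a+2M_a^3=0.\tag{15}$$
Applying (15) to $a$ gives $a\circ a^3=a^2\circ a^2$. Linearising this identity in $a$ gives
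$$M_{a^3}+M_aM_{a^2}-4M_{a^2}M_a+2M_a^3=0 .$$
Subtracting (15) yields $[M_a,M_{a^2}]=0$. ∎

**Proposition 4.** *There are a Euclidean Jordan algebra $J$ and polynomial coordinates $(m,s)$, with polynomial inverse, that identify $\mathcal F$ with an open subset of $\mathbb R^k\times\Omega$. In these coordinates, for $p=(v,u)$,*
$$G(p,p)=|v|^2+\langle u^2,s\rangle.\tag{16}$$
*If $m$ has degree one and $s$ has degree two, then $\mathcal P_j$ consists of the polynomials of degree at most $j$, for $j=1,2$.*

*Proof.* **The mean.** Choose a basis $1,m_1,\dots,m_k$ of $\mathcal P_1$, with $m(\mu)=0$ and orthonormal parallel gradients. Since $(\mathsf Em_j)^2\lesssim I$, Lemma 5 gives $\mathsf Em=\Lambda m$ for some matrix $\Lambda$.

The operator $\mathsf E$ is injective on polynomials vanishing at $y=0$, so $\Lambda$ is invertible. Hence $|m|^2\lesssim I$, and every quadratic polynomial in $m$ lies in $\mathcal P_2$.

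Let $Z=\nabla m_j$ and $\varphi\in\mathcal P_2$. The symmetrisation of $\nabla^3\varphi$ vanishes. Since $Z$ is parallel, the Ricci identity allows it to be moved between the three arguments of $\nabla^3\varphi$. Thus $\nabla^2(Z\varphi)=0$, and $Z\varphi$ is affine in $m$.

The fields $\nabla m_j$ commute. We can therefore subtract a quadratic polynomial in $m$ from $\varphi$ to obtain an element of
$$\mathcal P_0=\{\psi\in\mathcal P_2:m_j\circ\psi=0\text{ for all }j\}.$$
Parallel fields are derivations of $\circ$, so $\mathcal P_0$ is a subalgebra.

**The scale.** Put $J=\mathcal P_0/\mathbb R$. If $\sum_j\psi_j\circ\psi_j$ is constant, then each $\psi_j$ has bounded gradient. It lies in $\mathcal P_1\cap\mathcal P_0=\mathbb R$. Hence $J$ is Euclidean.

The square of any lift of its unit is an idempotent of $\mathcal P_0$. The eigenspace for the eigenvalue one of multiplication by this idempotent is complementary to $\mathbb R$. It is a subalgebra, by the Peirce decomposition.

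Identify this subalgebra with $J$, and write the function corresponding to $u$ as $\langle u,s\rangle$. This defines $s:\mathcal F\to J$ and proves (16) for the pullbacks of the covectors $(v,u)$. In particular, $s\in\overline\Omega$.

**Dimension.** The functions $(m,s)$ are polynomial in $y$. Conversely, $y_i\in\mathcal P_2$ is polynomial in $(m,s)$. Thus $y\mapsto(m,s)$ extends to a polynomial embedding of $\mathbb R^n$ with a polynomial left inverse. Its image $\mathcal Z$ is a closed submanifold.

Translations in $m$ and the dilation $\dot s=s$ are generated by $\nabla m_j$ and $\nabla\langle e,s\rangle$. These fields are tangent to $\mathcal Z$ over $\mathcal D$, and hence everywhere by polynomial continuation. Consequently $\mathcal Z=\mathbb R^k\times\mathcal Z'$, where $\mathcal Z'$ is a closed cone that is smooth at zero.

Such a cone is a linear subspace. It is all of $J$, because the functions $\langle u,s\rangle$, for $u$ in a basis, are linearly independent. Thus $(m,s)$ are coordinates, and positive definiteness of $G$ gives $s\in\Omega$. The description of $\mathcal P_1$ and $\mathcal P_2$ follows from the construction. ∎

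### A.6 Proof of Theorem 1

**The entropy.** Below, $\partial_m$ and $\partial_s$ denote Euclidean gradients. By (16),
$$\partial_m\mathrm{Ent}=\Lambda m,\qquad s\circ\partial_s\mathrm{Ent}=\mathsf Es .$$
The last expression has degree at most two by Lemma 5. It is independent of $m$, by equality of mixed derivatives. Hence $\mathsf Es=Ns-\delta$, for a linear map $N$ and some $\delta\in J$.

The one-form $M_s^{-1}(Ns-\delta)$ is rational and closed on $\Omega$. Its two homogeneous parts are therefore closed separately.

The part of degree zero has potential $\langle s,M_s^{-1}Ns\rangle=\langle e,Ns\rangle$, which is linear. This part is thus a constant $a\in J$.

The form $\eta(s)=M_s^{-1}\delta$ has derivative $-M_s^{-1}M_{\eta(s)}$. Symmetry of this derivative gives $[M_s,M_{\eta(s)}]=0$. Expanding to first order at $s=e$ gives $[M_u,M_\delta]=0$ for all $u$, so $\delta$ is central. We conclude that
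$$\mathrm{Ent}=\tfrac12\langle\Lambda m,m\rangle+\langle a,s\rangle-\sum_i\delta_i\log\det\nolimits_is+\text{constant}.\tag{17}$$

The entropy has a nondegenerate minimum, equal to zero, at $\mu=(0,s_*)$. Thus $\Lambda$ is positive definite, all $\delta_i$ are positive, and $a=\delta\circ s_*^{-1}$.

By (16) and (17), $I$ extends continuously to $\mathbb R^k\times\Omega$. Since $I$ is proper on $\mathcal F$, the image of $\mathcal F$ is closed in this set. It is also open, and hence is the whole set.

**The non-equilibrium force.** Put $B_*=B+\nabla\mathrm{Ent}$. This field is linear in $y$, since $E$ is invariant under $L$. It acts by
$$B_*R_\rho=-(L-\Delta)R_\rho,\qquad B_*(\rho[w])=\rho[(L-\Delta)w]\quad(w\in W).$$
The first expression is a tangent vector in $T_\rho$ and so has $\rho$-mean zero. The second, with $w=R_\rho$, then gives $B_*\mathrm{Ent}=0$.

By (17), the entropy is proper. The flow of $B_*$ is therefore complete. It consists of polynomial maps preserving $\mathrm{Ent}$.

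Again by (17), a polynomial has degree at most two exactly when $|\varphi|\lesssim1+\mathrm{Ent}$. It has degree at most one exactly when $\varphi^2\lesssim1+\mathrm{Ent}$. The flow preserves both classes and fixes $\mu$, so it has the form
$$(m,s)\mapsto\big(O_tm,\ g_ts+q_t(m)\big),$$
with $O_t$ and $g_t$ linear.

For each $m$, the second component maps $\Omega$ onto itself. An affine automorphism of a pointed cone fixes its apex, so $q_t=0$ and $g_t$ is an automorphism of $\Omega$.

The field $-\nabla\mathrm{Ent}$ is $(-\Lambda m,\ \delta-a\circ s)$. Adding it to $B_*$ gives the equations in (iii). The matrix $A$ is stable because the reference evolution tends to $\mu$.

**The statistics.** Let $S(m,s,v,u)\in W$ represent the covector $(v,u)$, normalised to have $\mu$-mean zero. It is polynomial in $(m,s)$ and linear in $(v,u)$. Assign degrees $1,2,0,-1$ to $m,s,v,u$, respectively. By (16), the geodesic equations are
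$$\dot m=2v,\qquad \dot s=2u\circ s,\qquad \dot v=0,\qquad \dot u=-u^2 .$$
Thus $\mathsf K$ lowers degree by one. Integrating (11) against $\rho$ identifies the constant in that equation:
$$\Gamma(S)+\mathsf KS=G(p,p)+\rho[\mathsf KS].\tag{18}$$

Suppose that the top homogeneous part $S_{(j)}$ of $S$ has degree $j\ge1$. The terms of degree $2j$ in (18) show that $\Gamma(S_{(j)})$ is constant on $\mathcal X$. Hence $S_{(j)}$ takes values in the span $W_1$ of those $w\in W$ for which $\Gamma(w)$ is constant. So does $\mathsf KS_{(j)}$.

For such $w$ we have $|\nabla(\rho[w])|^2\le\rho[\Gamma(w)]$, which is bounded. Therefore $\rho[w]$ has degree at most one for $w\in W_1$. For general $w\in W$ it has degree at most two.

It follows that $\rho[\mathsf KS]$ has degree at most $j$. Comparing terms of degree $2j$ in (18) now gives $\Gamma(S_{(j)})=0$. Thus $S_{(j)}=0$, a contradiction.

Hence $S$ has degree at most zero. Modulo constants,
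$$S=\langle v,z\rangle+\langle u,\Theta^m\rangle,\tag{19}$$
where $z$ is independent of $(m,s)$, and $\Theta^m$ is independent of $s$ and affine in $m$.

Since $S$ represents $(v,u)$, the function $\rho[z]-m$ is constant, and $\rho[\Theta^m]-s$ is a polynomial in $m$ alone. Subtract these quantities to obtain the normalisations in (ii). Setting $u=0$ and then $v=0$ in (18) gives (4), with the constants fixed by (16). In particular, $\Theta^m\in\overline\Omega$.

Since $R_\rho=S^{\mathrm{Ent}}$, equations (17) and (19) give
$$R_\rho=\langle\Lambda m,z\rangle+\langle a-\delta\circ s^{-1},\Theta^m\rangle+\text{constant}.$$
The identity $\rho[R_\rho]=\mathrm{Ent}$ determines the constant and proves (3).

Finally, the components of $Lz-Az$ lie in the span of $1,w_1,\dots,w_n$ and have zero expectation throughout $\mathcal F$. They vanish because $y$ is a coordinate system. The same argument gives
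$$\Delta z=-\Lambda z.\tag{20}$$
This completes the proof. ∎

### A.7 Proof of Theorem 2

By (10) and (16), the bridge follows the Hamiltonian
$$H=|v|^2+\langle v,Am\rangle+\langle u^2,s\rangle+\langle u,Cs+\delta\rangle .$$
Its potential is given by (19). The equations $\dot m=Am+2v$ and $\dot v=-A^\top v$ give the stated $m_t$ and $v_t$. The remaining equations are
$$\dot\tau=C\tau+e+2u\circ\tau,\qquad \dot u=-C^*u-u^2.\tag{21}$$

Differentiating the first identity in (2) gives $Q(\tau^{-1})C\tau=C^*\tau^{-1}$. The same holds with $M_u$ in place of $C$. It follows that $\tilde u=u+\tau^{-1}$ solves the same Riccati equation as $u$.

If $u_0\in\Omega$, then $u^{-1}$ solves $\frac{\mathrm d}{\mathrm dt}u^{-1}=Cu^{-1}+e$. By (2),
$$u_t=(e^{tC}u_0^{-1}+\sigma_t)^{-1}=\sigma_t^{-1}-Q(\sigma_t^{-1})U_t^{-1},\qquad U_t=\sigma_t^{-1}+e^{-tC^*}u_0 .$$
By analytic continuation, the last expression for $u_t$ holds for arbitrary $u_0$ as long as $U_t\in\Omega$. This condition holds for small $t>0$. It persists up to $T$, because $u_t$ would blow up if $U_t$ reached the boundary.

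The formula for $\tilde u_t$ is the same, with $U_t$ replaced by $U_t+(e^{tC}\tau_0)^{-1}$. Subtracting the two formulae and applying Hua's identity gives
$$\tau_t=Q(\sigma_t)\big(U_t+Q(U_t)e^{tC}\tau_0\big).$$

Put $\bar U=Q(\bar\tau^{1/2})U_T\in\Omega$. By (2), the terminal condition becomes
$$\bar U+\bar U^2=Q(\bar\tau^{1/2})Q(\sigma_T^{-1})\tau_T .$$
The spectral theorem in $J$ gives its unique solution in $\Omega$, and hence the stated $U_T$. Eliminating $u_0$ gives the stated $U_t$. ∎

### A.8 Proof of Corollary 1

Here $\Gamma(w)=|\nabla w|^2$, with Euclidean gradients.

**The statistics are polynomials.** A component $w$ of $z$ satisfies $|\nabla w|=1$. Its gradient curves are complete straight lines. Since $w$ is 1-Lipschitz,
$$w(x')\ge w(x)+t-|x'-x-t\nabla w(x)|,$$
with a corresponding upper bound along the backward line. Letting $t\to\infty$ in both bounds shows that $w$ is affine.

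Let $c\in J$ be a nonzero idempotent, and put $w=\langle c,\Theta^m\rangle$. By (4), $|\nabla w|^2=w$. The function $r=2\sqrt w$ has unit gradient off its zero set $Z$. Its gradient curves are straight, extend forward indefinitely, and reach $Z$ backward after length $r$.

Thus $r=\operatorname{dist}(\cdot,Z)$. The preceding lower bound, applied to $r$, shows that $r$ is convex. The map $x\mapsto x-2\nabla w(x)$ is a smooth retraction onto $Z$. So $Z$ is a closed convex submanifold without boundary, which is an affine subspace. Therefore
$$w=\tfrac14|\Pi(x-x_0)|^2\tag{22}$$
for an orthogonal projection $\Pi$. Since idempotents span $J$, all elements of $W$ are polynomials of degree at most two.

**The invariant law splits.** Let $K$ be the span of the values of their gradients, and write $\mu=e^{-U}\mathrm dx$. Invariance of $W$ under $\Delta$ shows that $\nabla U\cdot\nabla w\in W$ for every $w\in W$.

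We claim that $\nabla^3U(q,\cdot,\cdot)=0$ for $q\in K$. For the gradient $q$ of a component of $z$, this follows from (20).

For $w$ as in (22), use coordinates adapted to $\Pi$. Differentiate the quadratic polynomial $\Pi(x-x_0)\cdot\nabla U$ three times, at least once along the range of $\Pi$. The corresponding third derivative of $U$ is homogeneous of negative degree in $\Pi(x-x_0)$. It is continuous, so it vanishes. These directions span $K$, proving the claim.

Thus $U$ is the sum of a quadratic on $K$, a function on $K^\perp$, and a bilinear cross term. The cross term vanishes, because $\nabla U\cdot\nabla w$ depends only on the $K$-component for every $w\in W$. Hence $\mu$ is a Gaussian on $K$ times a law $\nu$. Since $R_\rho\in W$, the same is true of every member, with the same $\nu$.

**Translations.** Suppose that $\mathcal F$ contains all translates of $\rho$ along $K$. For $q\in K$, the function $\Delta_\rho(q\cdot x)$ is the derivative of the Lebesgue log-density of $\rho$ in direction $q$. It lies in $T_\rho$, so $q\cdot x\in V_\rho$.

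Write $q\cdot x$ in the form (19). Then $\langle u,\Theta^m\rangle$ is affine, so $\langle u^2,\Theta^m\rangle$ is constant by (4). Its expectation $\langle u^2,s\rangle$ is independent of $s$, which forces $u=0$.

Thus $z$ is an affine coordinate system on $K$, and $Lz=Az$ proves the second assertion. If all translations in $\mathbb R^d$ are allowed, then $K=\mathbb R^d$, since no probability $\nu$ is invariant under a nonzero translation. ∎

### A.9 Proof of Proposition 1

Write points of $\mathbb R^7$ as $(x_1,x_2,x_3,\eta)$, with $x_i\in\mathbb R^2$. Start with the reference $\mathrm dX=-X\,\mathrm dt+\sqrt2\,\mathrm dB$, whose invariant law $\mu$ is standard Gaussian. Take
$$\mathcal F=\Big\{\bigotimes_{i=1}^3N\big((m,0),r_i\mathrm{Id}_2\big)\otimes N(0,1):\ m\in\mathbb R,\ r_i>0\Big\}.$$
The mean of a Gaussian bridge does not depend on the endpoint covariances [1], so $\mathcal F$ is exactly solvable.

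The functions $R_\rho$ span, modulo constants, the six components of
$$\Phi=(x_{11},x_{21},x_{31},|x_1|^2,|x_2|^2,|x_3|^2).$$
Every potential has the form
$$v\sum_ix_{i1}+\sum_iu_i|x_i-(m,0)|^2=(p,u)\cdot\Phi+\text{constant},\qquad p=v\mathbf 1-2mu .$$
Its coefficient vector is therefore a zero of the quadratic form
$$\mathfrak q(p,u)=\det[\mathbf 1,p,u].$$
Let $(\mathfrak q_{ab})$ be the symmetric matrix of this form.

**The perturbation.** Where all $x_{i2}>0$, use $(\Phi,\eta)$ as coordinates, and let $\varrho$ be the density of $\mu$ in these coordinates. Choose a nonzero smooth $\chi$ with compact support in this chart. Add $\varepsilon D$ to the coefficient matrix of $\Gamma$, where
$$D^{ab}=\varrho^{-1}\mathfrak q_{ab}\,\partial_\eta\chi,\qquad D^{a\eta}=-\varrho^{-1}\sum_b\mathfrak q_{ab}\,\partial_b\chi,\qquad D^{\eta\eta}=0 .$$
For small $\varepsilon\ne0$, the result $\Gamma'$ is positive definite. Let $L'$ be the $\mu$-symmetric generator with this carré du champ. It agrees with $L$ outside a compact set and satisfies (H).

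For each $a$,
$$\sum_b\partial_b(\varrho D^{ab})+\partial_\eta(\varrho D^{a\eta})=0,$$
so $L'\Phi=L\Phi$. Also $\Gamma'(w)=\Gamma(w)$ for every potential $w$, because its coefficient vector is a zero of $\mathfrak q$. The original potentials therefore solve (1) for $L'$.

The associated Doob transforms agree with linear diffusions outside a compact set, so they do not explode. The exponentials of the potentials are thus propagated by the new semigroup. Hence $\mathcal F$ is exactly solvable for $L'$, with the same bridge marginals as before.

**No finite-dimensional closure.** We have $\Gamma(x_{11},|x_2|^2)=0$. Consequently $\Gamma'(x_{11},|x_2|^2)$ is a nonzero multiple of $\varrho^{-1}\partial_\eta\chi$, which is nonzero and compactly supported.

Suppose that a finite-dimensional space containing the $R_\rho$ were closed under $L'$ and $\Gamma'$. After adjoining the constants, it would contain this function. Its compactly supported elements would form a nonzero invariant subspace, and so would include an eigenfunction of the symmetric operator $L'$. This contradicts unique continuation: a solution of a smooth second-order elliptic equation on a connected manifold that vanishes on an open set vanishes identically [20].

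Finally, suppose that an exactly solvable full exponential family contained $\mathcal F$, and let $\mathcal W$ be its space of statistics, including the constants. Proposition 2(a) would give $L'R+\Gamma'(R)\in\mathcal W$ for all $R$ in an open subset of $\mathcal W$. Separating the linear and quadratic terms would make $\mathcal W$ closed under $L'$ and $\Gamma'$, which we have just excluded. ∎
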